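\documentclass[11pt]{article}
\usepackage{fullpage,amsfonts,amssymb,amsmath,amsthm,float}
\usepackage[breaklinks]{hyperref}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ket}[1]{\lvert #1 \rangle}
\newcommand{\nrm}[1]{\lVert #1 \rVert}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{A short proof of quantum tree and DAG size estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider counting the edges of a rooted, layered directed acyclic graph
(DAG) of depth at most $n$ and degree at most $d$, given black boxes for the
in- and out-neighbors of a vertex. Ambainis and Kokainis proved that
$O(d\sqrt{nT_0}\,\delta^{-1.5}\log^2\frac1\epsilon)$ quantum queries suffice
to either estimate the number of edges within a factor of $1\pm\delta$ or
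detect that it exceeds $T_0/(1+\delta)$, with error probability at most
$\epsilon$.

We give a short proof of this theorem. From a random eigenvalue of a quantum
walk we form a quantity whose mean is essentially the number of edges and
which never exceeds its mean by much. Markov's inequality then shows that it
is concentrated. Apart from standard eigenvalue estimation, the proof is
elementary. It also replaces $\log^2\frac1\epsilon$ by $\log\frac1\epsilon$,
and it applies to any finite simple graph with neighbor queries in which all
vertices are within distance $n$ of the root.
\end{abstract}

\section{Introduction}

The tree explored by a backtracking algorithm or a game-playing program is
usually described only by its root and a rule for moving between adjacent
vertices. Even its size is unknown at the start. Montanaro \cite{Mon}, using
a quantum walk of Belovs \cite{Bel}, showed how to detect a marked vertex in
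such a tree in $O(\sqrt{nT})$ steps, given bounds $T$ and $n$ on its size and
depth. Ambainis and Kokainis \cite{AK} then showed that a similar number of
steps suffices for estimating the size of a tree or, more generally, of a
layered DAG. This is their main theorem \cite[Theorem 2]{AK}, and it is the
subroutine behind their algorithms for backtracking and AND-OR formulas.

The algorithm of \cite{AK} is simple but its analysis is long. It locates the
nontrivial eigenvalue of the walk that is nearest to 1, and it bounds the
overlap of the corresponding eigenvectors with the starting state. Both steps
rest on entrywise estimates for the inverse of a certain matrix. The argument
passes through Szegedy's spectral theorem \cite{Sze}, block inversion, the
Sherman--Morrison formula, the fundamental matrix of an absorbing random
walk, harmonic functions and Rayleigh's monotonicity law.

We do not know of another proof of the theorem in the literature. The closest
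results concern estimating effective resistances and span program witness
sizes. They apply amplitude estimation on top of eigenvalue estimation
\cite{IJ,JW,Pid,AP} or compose transducers \cite{ARZ}; the latter approach
achieves the optimal dependence on the precision for those problems.

{\bf A short proof.}
We avoid all of these tools by not singling out any eigenvector. Eigenvalue
estimation samples a random phase $\theta$ of the walk. For a graph with $T$
edges and a small parameter $\gamma$, we show two facts about
$X=\gamma/\sin^2\frac\theta2$:
\begin{itemize}
\item the mean of $X$ is $T+\gamma$, by the Pythagorean theorem;
\item $X$ is at most $1+4n\gamma$ times its mean, by the Cauchy--Schwarz
inequality along a path.
\end{itemize}
A random variable that cannot be much above its mean is rarely much below it.
Hence, $X$ is a good estimate for $T$.

{\bf A slightly stronger theorem.}
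Our algorithm is a variant of the one in \cite{AK}. We walk on ordered pairs
of adjacent vertices, so the graph need not be layered. We also take the
median of several runs instead of the minimum, which saves a factor of
$\log\frac1\epsilon$.

{\bf Sources of the ideas.}
Reading off the size from a phase of a walk with one light extra edge at the
root is the idea of \cite{AK}, and the second fact above is the counterpart
of an eigenvalue bound proved there. Walks on ordered pairs \cite{AKR,AP} and
weighted loops \cite{HL} are standard. The vector $\ket g$ in Section
\ref{sec:analysis} is the witness that \cite{Bel,Mon} use with the effective
spectral gap lemma \cite{LMRSS}, and our computation of the mean is an exact
form of that lemma. (A spectral mean and variance are also used in
\cite{Emp}, to predict acceptance probabilities in quantum backtracking.)
Identities like \eqref{eq:D}, which turn a potential into its differences
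along edges, appear in \cite{Pid,ARZ}, and the path argument is the usual
proof of a Poincar\'e inequality \cite{DS}. Our contribution is the
observation that these ingredients and Markov's inequality give the whole
theorem.

\section{Preliminaries}

\subsection{Setting}
\label{sec:setting}

In the model of \cite{AK}, the input is a finite layered DAG without parallel
edges, all of whose vertices can be reached from a known root $r$. Black
boxes return the in-degree, the out-degree, the $i^{\rm th}$ in-neighbor and
the $i^{\rm th}$ out-neighbor of a given vertex. (For a tree, the only
in-neighbor is the parent.) Upper bounds $n$ on the depth and $d$ on the
total degree are known.

We ignore the directions of the edges and use only the following properties
of the resulting finite simple graph $\G$:
\begin{itemize}
\item every vertex is joined to $r$ by a path with at most $n$ edges;
\item every vertex has at most $d$ neighbors, which can be listed with
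$O(d)$ queries.
\end{itemize}
We assume that $\G$ has at least one edge.

\subsection{Notation}

We write $\mathsf E$ for the set of edges, $T=|\mathsf E|$ for their number,
$d_v$ for the degree of $v$, and $v\sim w$ if $v$ and $w$ are adjacent.
Vertices are named by $b$-bit strings, so we may assume $d<2^b$. Non-query
operations are arbitrary one- and two-qubit gates. The gate counts in
\cite{AK} take the names to have length $b=O(\log T_0)$, with $T_0$ as in
Section \ref{sec:result}. Query counts do not depend on $b$.

\subsection{Eigenvalue estimation}
\label{sec:ee}

Let $U$ be a unitary and $\ket\psi$ a unit vector. The \emph{random phase} of
$\ket\psi$ takes each value $\theta\in(-\pi,\pi]$ with probability equal to
the squared norm of the projection of $\ket\psi$ onto the
$e^{i\theta}$-eigenspace of $U$.

We use eigenvalue estimation in its textbook form \cite{Kit,CEMM}. For
$\Delta\in(0,\frac12)$, it takes one copy of $\ket\psi$, uses $O(1/\Delta)$
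applications of controlled-$U$ and $O(\log^2\frac1\Delta)$ other gates, and
outputs $O(\log\frac1\Delta)$ bits that specify an angle
$\hat\theta\in(-\pi,\pi]$. The output is distributed as if we first drew the
random phase $\theta$ of $\ket\psi$ and then obtained a $\hat\theta$ that,
with probability at least $\frac78$, is within $\Delta$ of $\theta$ modulo
$2\pi$.

\section{Result and algorithm}

\subsection{Result on estimating the number of edges}
\label{sec:result}

{\bf Size estimation.}
Given $\G$ and a positive integer $T_0$, we must output either a number
$\hat T\in\{1,\ldots,T_0\}$ or the claim ``more than $T_0$ edges''. Following
\cite{AK}, we call the number \emph{$\delta$-correct} if
$|\hat T-T|\le\delta T$, and the claim \emph{$\delta$-correct} if
$(1+\delta)T>T_0$. There is no promise that $T\le T_0$.

\begin{theorem}
\label{thm:main}
Let $\delta\in(0,1)$ and $\epsilon\in(0,\frac12]$. There is a quantum
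algorithm which, for every $\G$ as in Section \ref{sec:setting} and every
$T_0$, gives a $\delta$-correct output with probability at least
$1-\epsilon$. It uses
\[
O\left(\frac{d\sqrt{nT_0}}{\delta^{1.5}}\log\frac1\epsilon\right)
\]
queries and $O(b)$ other gates per query.
\end{theorem}

For layered DAGs and $b=O(\log T_0)$, this is \cite[Theorem 2]{AK} with
$\log\frac1\epsilon$ in place of $\log^2\frac1\epsilon$.

\subsection{Algorithm for size estimation}

Let $\HH$ be the Hilbert space with two basis states $\ket{v,w}$ and
$\ket{w,v}$ for each edge $\{v,w\}$, and one more basis state $\ket{r,r}$ for
a loop at the root. For a parameter $\gamma>0$, let
\[
\ket{s_r}=\sqrt{2\gamma}\,\ket{r,r}+\sum_{w\sim r}\ket{r,w},
\qquad
\ket{s_v}=\sum_{w\sim v}\ket{v,w}\quad(v\ne r),
\]
and let $\F$ be the span of these vectors. One step of the walk is $U=SR$,
where
\begin{itemize}
\item $R$ is the reflection that fixes $\F$ and negates $\F^\perp$;
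\item $S$ is the reflection with $S\ket{v,w}=\ket{w,v}$ for $v\sim w$ and
$S\ket{r,r}=-\ket{r,r}$.
\end{itemize}

\begin{lemma}
\label{lem:impl}
Controlled-$U$ has a circuit with $O(d)$ queries and $O(db)$ other gates.
\end{lemma}

The construction is routine and is given in Section \ref{sec:impl}.

\begin{algorithm}[H]
\caption{Estimating the number of edges}
\label{alg:main}
\begin{enumerate}
\item Set $\eta=\frac{\delta}{20}$, $\gamma=\frac{\eta}{48n}$ and
$\Delta=\eta\sqrt{\gamma/T_0}$. Let $k$ be the least odd integer with
$k\ge8\ln\frac1\epsilon$.
\item Run eigenvalue estimation for $U$ with precision $\Delta$ on $k$ fresh
copies of $\ket{r,r}$. Let $y$ be the median of the $k$ resulting values of
$|\sin\frac{\hat\theta}2|/\sqrt\gamma$.
\item Let $\hat T$ be a positive integer nearest to $y^{-2}$ (or $\infty$ if
$y=0$). Output $\hat T$ if $\hat T\le T_0$, and ``more than $T_0$ edges''
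otherwise.
\end{enumerate}
\end{algorithm}

\subsection{Analysis of Algorithm \ref{alg:main}}

All that we need to know about the spectrum of $U$ is the following lemma,
proved in Section \ref{sec:analysis}.

\begin{lemma}
\label{lem:main}
Let $\theta$ be the random phase of $\ket{r,r}$ and let
$X=\gamma/\sin^2\frac\theta2$. Then $X\le(T+\gamma)(1+4n\gamma)$ with
probability 1, and $\E[X]=T+\gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
{\bf Concentration.}
Since $n,T\ge1$ and $4n\gamma\le1$, we have
\[
(T+\gamma)(1+4n\gamma)\le(1+6n\gamma)T=\left(1+\tfrac\eta8\right)T.
\]
By Lemma \ref{lem:main}, the variable $(1+\frac\eta8)T-X$ is nonnegative and
has mean at most $\frac\eta8T$. By Markov's inequality, it is at most
$\eta T$ with probability at least $\frac78$. In that case, $|X-T|\le\eta T$.
In particular, $X\ge T/2$, and
\[
\left|\frac1{\sqrt X}-\frac1{\sqrt T}\right|
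=\frac{|X-T|}{\sqrt T\,(X+\sqrt{XT})}\le\frac\eta{\sqrt T}.
\]
The function $|\sin\frac\theta2|$ is $2\pi$-periodic and 1-Lipschitz. So,
with probability at least $\frac78$, the value produced by one run in step 2
is within $\Delta/\sqrt\gamma=\eta/\sqrt{T_0}$ of $1/\sqrt X$. Therefore,
with probability at least $\frac34$, this value lies in the interval of all
$y$ with
\begin{equation}
\label{eq:y}
\left|y-\frac1{\sqrt T}\right|\le\frac\eta{\sqrt T}+\frac\eta{\sqrt{T_0}}.
\end{equation}
By Hoeffding's inequality, more than half of the $k$ values lie in this
interval, except with probability at most $e^{-k/8}\le\epsilon$. If they do,
so does their median.

{\bf Correctness.}
Suppose that the median $y$ satisfies \eqref{eq:y}.
\begin{itemize}
\item If $T\le4T_0$, then $t=y\sqrt T$ satisfies $|t-1|\le3\eta<0.15$. Thus
$|t^{-2}-1|=\frac{1+t}{t^2}|t-1|\le9\eta$, that is,
$|y^{-2}-T|\le9\eta T$. Because $T$ is a positive integer, rounding at most
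doubles the error, so $|\hat T-T|\le\delta T$. If $\hat T\le T_0$, the output
$\hat T$ is $\delta$-correct. Otherwise, $(1+\delta)T\ge\hat T>T_0$ and the
claim is $\delta$-correct.
\item If $T>4T_0$, then $y\sqrt{T_0}\le\frac{1+\eta}2+\eta<0.6$. Thus
$y^{-2}>2.7\,T_0$ and the algorithm outputs the claim, which is
$\delta$-correct.
\end{itemize}
Both cases remain valid if $y^{-2}$ is computed with additive error at most
$\eta$, since $2(9\eta T+\eta)\le\delta T$.

{\bf Complexity.}
The algorithm applies controlled-$U$
$O(k/\Delta)=O(\sqrt{nT_0}\,\delta^{-1.5}\log\frac1\epsilon)$ times, so Lemma
\ref{lem:impl} gives the stated bounds for these applications. The remaining
work is preparing $\ket{r,r}$, the other gates of eigenvalue estimation,
selecting the median of the $|\hat\theta|$ and computing $y^{-2}$. It takes
$O(b+\operatorname{polylog}\frac1\Delta)$ gates per run, which is within the
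same bounds.
\end{proof}

\section{Implementing the transformation \texorpdfstring{$U$}{U}}
\label{sec:impl}

\begin{proof}[Proof of Lemma \ref{lem:impl}]
We proceed much as in \cite{Mon,AK}. Store $\ket{v,w}$ in two $b$-bit
registers. Then $S$ swaps the registers and flips the sign if they are equal,
which takes $O(b)$ gates.

For $R$, we build a circuit $W$ that leaves the first register unchanged and
maps $\ket v\ket0$ to $\ket{s_v}/\nrm{s_v}$, with the workspace starting and
ending at zero. Let $c=2\gamma$ if $v=r$ and $c=0$ otherwise.
\begin{enumerate}
\item Query $d_v$ and the neighbors $w_1,\ldots,w_{d_v}$ of $v$. Put $w_0=v$.
\item Set an index register to $\ket{d_v}$. For $j=d_v,\ldots,1$, rotate the
plane of $\ket j$ and $\ket{j-1}$ so that
$\sqrt{j+c}\,\ket j\mapsto\ket j+\sqrt{j-1+c}\,\ket{j-1}$. The result is
proportional to $\sqrt c\,\ket0+\sum_{j=1}^{d_v}\ket j$.
\item For $j=0,\ldots,d_v$, XOR $w_j$ into the second register if the index
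is $j$. Then, for $j=0,\ldots,d_v$, XOR $j$ into the index if the second
register holds $w_j$. This clears the index because the $w_j$ are distinct.
\item Undo step 1.
\end{enumerate}
Each loop has at most $d+1$ rounds. A round, including the tests $j\le d_v$
and $v=r$, takes $O(b)$ gates. So $W$ uses $O(d)$ queries and $O(db)$ gates.

Let $Z$ flip the sign unless the second register and the workspace are all
zero; this takes $O(db)$ gates. When the first register holds $v$, the
circuit $WZW^{-1}$ is the reflection about $\ket{s_v}$ with zero workspace.
Hence, it acts on $\HH$ as $R$. To control $U$, we control $Z$ and $S$.
\end{proof}

\section{Analysis of the random phase}
\label{sec:analysis}

Let $D=\frac12(I-U)$. We first describe $D$ on $\F$ and then prove Lemma
\ref{lem:main}.

\begin{lemma}
\label{lem:path}
\begin{enumerate}
\item[(a)] There is a $\ket g\in\F$ with $D\ket g=\ket{r,r}$ and
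$\gamma\nrm g^2=T+\gamma$.
\item[(b)] Every $\ket x\in\F$ satisfies
$\gamma\nrm x^2\le(T+\gamma)(1+4n\gamma)\nrm{Dx}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vectors $\ket{s_v}$ are orthogonal and
$\sum_v\nrm{s_v}^2=2(T+\gamma)$. Let $\ket x=\sum_vf(v)\ket{s_v}$ with
$f(v)\in\mathbb C$. Since $R\ket x=\ket x$,
\begin{equation}
\label{eq:D}
D\ket x=\frac{I-S}2\ket x=\sqrt{2\gamma}\,f(r)\ket{r,r}
+\sum_{\{v,w\}\in\mathsf E}\frac{f(v)-f(w)}2\bigl(\ket{v,w}-\ket{w,v}\bigr).
\end{equation}
Taking $f$ to be the constant $1/\sqrt{2\gamma}$ proves (a).

For (b), take any vertex $u$. Along a shortest path from $r$ to $u$, write
$f(u)$ as $f(r)$ plus at most $n$ differences across distinct edges. By the
Cauchy--Schwarz inequality and \eqref{eq:D},
\[
|f(u)|^2\le\left(\frac1{2\gamma}+2n\right)
\biggl(2\gamma|f(r)|^2+\frac12\sum_{\{v,w\}\in\mathsf E}|f(v)-f(w)|^2\biggr)
=\frac{1+4n\gamma}{2\gamma}\,\nrm{Dx}^2.
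\]
Now (b) follows from $\nrm x^2\le2(T+\gamma)\max_u|f(u)|^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
Group the eigenvalues $e^{i\theta}$ of $U$ by the value of
$\sigma=|\sin\frac\theta2|=\frac12|1-e^{i\theta}|$. This gives an orthogonal
decomposition $\HH=\bigoplus_\sigma\HH_\sigma$, where $D$ maps $\HH_\sigma$
into itself and multiplies norms there by $\sigma$. Let $\ket{g_\sigma}$ be
the component of $\ket g$ in $\HH_\sigma$. By Lemma \ref{lem:path}(a), the
component of $\ket{r,r}$ in $\HH_\sigma$ is $D\ket{g_\sigma}$. So the value
$\sigma$, for which $X=\gamma/\sigma^2$, occurs with probability
\[
p_\sigma=\nrm{Dg_\sigma}^2=\sigma^2\nrm{g_\sigma}^2.
\]

Since $UR=S=RU^{-1}$, the reflection $R$ maps $e^{i\theta}$-eigenvectors of
$U$ to $e^{-i\theta}$-eigenvectors. Hence, it preserves each $\HH_\sigma$. As
$R$ fixes $\ket g$, it fixes each $\ket{g_\sigma}$, that is,
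$\ket{g_\sigma}\in\F$. Lemma \ref{lem:path}(b) now gives
\[
\gamma\nrm{g_\sigma}^2\le(T+\gamma)(1+4n\gamma)\,\sigma^2\nrm{g_\sigma}^2.
\]
Thus, whenever $\ket{g_\sigma}\ne0$, we have $\sigma>0$ and
$\gamma/\sigma^2\le(T+\gamma)(1+4n\gamma)$. All other $\sigma$ have
$p_\sigma=0$, so this is the claimed bound on $X$. Finally, summing over the
$\sigma$ with $\ket{g_\sigma}\ne0$,
\[
\E[X]=\sum_\sigma p_\sigma\frac\gamma{\sigma^2}
=\gamma\sum_\sigma\nrm{g_\sigma}^2=\gamma\nrm g^2=T+\gamma.\qedhere
\]
\end{proof}

\section{Conclusion}

We derived the size estimation theorem of Ambainis and Kokainis from the mean
and the maximum of one random variable. Their algorithms for backtracking and
AND-OR formulas call size estimation as a subroutine, so Theorem
\ref{thm:main} can take its place there. We have not revisited the analysis
of those applications.

The proof suggests two questions that we do not address here.
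\begin{enumerate}
\item {\bf Dependence on the precision.}
The identity $\E[X]=T+\gamma$ holds for every $\gamma$, and we take $\gamma$
of order $\delta/n$ only to make $X$ concentrated. Is there an equally short
argument that takes $\gamma$ of order $1/n$ and achieves the $1/\delta$
scaling known for effective resistances \cite{ARZ}?
\item {\bf Other quantum walks.}
Which other analyses that locate a principal eigenvector can be replaced by a
mean and a one-sided bound?
\end{enumerate}

\end{document}
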